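# Equal Weight Enumerators, Opposite Security: Limits of the Spectral Approach to Linear TRNG Correctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** By rearranging codeword weights, this paper determines the worst-case cost of judging a linear corrector by its weight enumerator, for independent input bits with very small or very large bias. We construct pairs of correctors with exactly the same enumerator, one almost uniform and the other almost maximally far from uniform in total variation. As the bias tends to 0, the first tolerates $\sqrt2-o(1)$ times the bias that breaks the second. For bits that equal 1 with probability $p\to0$, the values of $p$ needed for a fixed accuracy differ by a factor of order $\log(1/p)$.

A converse shows that the $\ell_2$ bound of Skórski, Soto and Günlü loses no more than this on any code. The constant $\sqrt2$ and the order $\log(1/p)$ are therefore optimal. The examples are asymptotic, with length exponential in the number of security bits.

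## I. Introduction

A True Random Number Generator (TRNG) often removes the bias of its raw bits $X\in\mathbb F_2^n$ with a linear corrector $Y=GX\in\mathbb F_2^k$. Security is measured by the total variation distance
$$\Delta_G(\delta)=\tfrac12\|\mathbf P_Y-\mathbf P_{U_k}\|_1,$$
where the raw bits are independent with bias $\delta$. For full-rank $G$, Skórski, Soto and Günlü [1] bound this distance through the weight enumerator $W_G$:
$$\frac{W_G(\delta^2)-1}{W_G(\delta)-1}\le 2\Delta_G(\delta)\le\sqrt{W_G(\delta^2)-1}.\tag{1}$$

These bounds use only two values of $W_G$, and the whole polynomial can do better. For random codes and small bias, the upper bound stops working at $1/\sqrt2$ times the bias that the code really tolerates. A truncation argument, which also needs only the weight distribution, recovers the full range [7]. One might hope that some such refinement is tight for every code.

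We show that none is. Call two full-rank $k\times n$ matrices *twins* if they have the same weight enumerator. A bound computed from the enumerator takes the same value on both twins, so it cannot certify a secure corrector that has a broken twin.

### A. Main Contributions

All results are in the biased coin model of [1].

- *A gap of $\sqrt2$ at small bias (Theorem 5).* For each $\kappa\in[1,\sqrt2)$ there is $c>0$ such that, for all sufficiently small $\delta$, some twins satisfy
$$\Delta_{G_1}(\kappa\delta)\le\delta^c,\qquad \Delta_{G_2}(\delta)\ge1-\delta^c.$$
It follows that a secure and a broken twin exist at every fixed bias, although no constant gap in the bias is claimed there (Corollary 6).

- *An unbounded gap at large bias (Theorem 7).* There is $c>0$ such that, for all sufficiently small $p$, some twins satisfy
$$\Delta_{G_1}(1-2\theta p)\le p^{c\theta}\ \ (0<\theta\le1),\qquad \Delta_{G_2}(1-2p)\ge1-p^c.$$

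- *A matching converse (Theorem 9, Corollary 10).* If a corrector is sufficiently secure at some bias, then (1) certifies it once the bias is divided by any constant above $\sqrt2$. For small $p$, multiplying $p$ by $6\ln(1/p)$ suffices.

## II. Related Work

Linear correctors go back to Dichtl [2]. Their output was bounded through code weights by Lacharme [3], Zhou and Bruck [4], Tomasi et al. [5], and Grujić and Verbauwhede [6]. The near-tightness argued in [1] concerns a fixed code as $\delta\to0$, and codes with roughly binomial weights. Our examples do not contradict it.

The closest results come from code smoothing. Debris-Alazard et al. [7] show that the $\ell_2$ bound is lossy for random codes under Bernoulli noise, and repair it by truncation. Pathegama and Barg [8] compute the optimal rates for Rényi divergences, where the same loss appears as the difference between Shannon and collision entropy. These results measure the loss of one inequality, whereas ours apply to every function of the enumerator. Inequivalent codes with equal enumerators are classical [9], but we know of no published determination of how far apart their tolerated biases can be.

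Several ingredients are borrowed. Our secure small-bias twin is modelled on multiplicative cascades, whose critical variance is twice the one at which the second moment diverges [10]. The amplification step is the soft-covering argument [11]. The converse combines an inequality of Samorodnitsky [12] with the varentropy method of Salez, in the discrete form of Pedrotti and Salez [13]. The new steps are the two exact rearrangements, in Lemma 3 and Theorem 7.

## III. Preliminaries

Let $C=\operatorname{rowspan}(G)$ have minimum distance $d$, and let $W_G(x)=\sum_{c\in C}x^{|c|}$. Write $\chi_v(s)=(-1)^{v\cdot s}$, and let $h$ be the binary entropy in bits. We identify $\mathbb F_2^r$ with $\{0,\dots,2^r-1\}$ through binary digits. For input bias $\mathbf E(-1)^{X_i}=\delta\in(0,1)$, the Fourier formulas of [1] read
$$\mathbf E\chi_a(Y)=\delta^{|aG|},\qquad f_\delta(\xi):=2^k\,\mathbf P\{Y=G\xi\}=\sum_{c\in C}\delta^{|c|}\chi_c(\xi).\tag{2}$$
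In particular $\delta^d\le2\Delta_G(\delta)$. For uniform $\xi$ we have $\Delta_G(\delta)=\frac12\mathbf E|f_\delta-1|$, and we put $D_G(\delta)=\mathbf E f_\delta\ln f_\delta$.

Lowering a bias amounts to adding independent noise, and changing its sign translates $Y$. Hence $\Delta_G$ is nondecreasing, and $\Delta_G(\delta)$ is also the worst case over independent bits with biases in $[-\delta,\delta]$.

Small biases are described by a Gaussian model. A *kernel* on $\mathbb F_2^r$ is a function $R=\sum_v\lambda_v\chi_v$ with all $\lambda_v\ge0$. Its largest value is $R(0)$. For independent standard Gaussians $g_v$, put
$$F_R=2^{-r}\sum_s\exp\Big(\sum_v\sqrt{\lambda_v}\,\chi_v(s)g_v-\tfrac12R(0)\Big).$$
The exponents at $s$ and $s'$ have covariance $R(s\oplus s')$, and $\mathbf EF_R=1$. Define $\Delta(R)=\frac12\mathbf E|F_R-1|$ and $D(R)=\mathbf EF_R\ln F_R$. We use four facts.

- **(K1)** If $R'-R$ is a kernel, then $\Delta(R)\le\Delta(R')$ and $D(R)\le D(R')$, by conditional Jensen.
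- **(K2)** For the direct sum $(s,s')\mapsto R(s)+R'(s')$, the variable $F$ is a product of independent copies of $F_R$ and $F_{R'}$.
- **(K3)** The function $R(s)\mathbf 1[s'=0]$ on $\mathbb F_2^r\times\mathbb F_2^m$ is a kernel with coefficients $2^{-m}\lambda_v$. Its $F$ is the average of $2^m$ independent copies of $F_R$.
- **(K4)** If $R\le R'$ pointwise, then $\mathbf EF_R^{1+\alpha}\le\mathbf EF_{R'}^{1+\alpha}$ for $\alpha>0$. This is Kahane's convexity inequality [14].

If $F$ is the average of $q$ i.i.d. nonnegative variables $F_i$ of mean one, and $0<\alpha<1$, then
$$\mathbf EF^{1+\alpha}\le1+q^{-\alpha}\mathbf EF_1^{1+\alpha},\qquad \mathbf EF^{1-\alpha}\le q^{\alpha}\mathbf EF_1^{1-\alpha}.\tag{3}$$
Indeed, symmetry and Jensen's inequality give $\mathbf EF^{1+\alpha}=\mathbf EF_1F^\alpha\le\mathbf EF_1(1+F_1/q)^\alpha$. Both claims then follow from subadditivity of concave powers. Jensen's inequality also gives $\mathbf EF\ln F\le\alpha^{-1}\ln\mathbf EF^{1+\alpha}$.

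**Proposition 1.** *Let $R$ be a kernel on $\mathbb F_2^r$, and let $N$ be such that all $n_v=N\lambda_v$ are integers. Let $G$ generate the code whose parity-check matrix has $n_v$ copies of each column $v$.*

*(a) We have $n=NR(0)$ and $n-k\le r$. Moreover, $n$, $k$ and $W_G$ depend only on $N$ and the multiset of values of $R$.*

*(b) If $\delta\le\frac12$ and $n_v\delta^2\le1$ for all $v$, then $|\Delta_G(\delta)-\Delta(N\delta^2R)|\le2^{r+2}\sqrt\delta$.*

*Proof.* Let $v_1,\dots,v_n$ be the columns. Orthogonality of characters gives
$$\sum_{c\in C}\prod_iy_i^{c_i}=2^{-r}\sum_s\prod_i\big(1+y_i\chi_{v_i}(s)\big).\tag{4}$$
Exactly $N(R(0)-R(s))/2$ columns have $\chi_{v_i}(s)=-1$. Setting all $y_i=x$ proves (a), since $2^k=W_G(1)$.

For (b), set $y_i=\delta(-1)^{\xi_i}$ and $\beta=\operatorname{artanh}\delta$. Let $S_v$ be the sum of the $n_v$ uniform signs $(-1)^{\xi_i}$ with $v_i=v$. According to the sign $\chi_v(s)$, the column $v$ contributes the factor $L_v$ to (4) and the factor $L_v'$ to $F_{N\delta^2R}$, where
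$$L_v=(1-\delta^2)^{n_v/2}e^{\pm\beta S_v},\qquad L'_v=e^{\pm\delta\sqrt{n_v}g_v-n_v\delta^2/2}.$$
Both have mean one and second moment at most $e$.

By the mean central limit theorem [15], there are couplings with $\mathbf E|S_v-\sqrt{n_v}g_v|\le1$. Choose them independently for each $v$. Since $\beta-\delta\le\delta^3/2$,
$$\mathbf E|\ln L_v-\ln L_v'|\le\beta+(\beta-\delta)\sqrt{n_v}+n_v\delta^4/2\le2\delta.$$
Now $|L-L'|\le(L+L')\min(1,|\ln L-\ln L'|)$, so Cauchy–Schwarz gives $\mathbf E|L_v-L'_v|\le2\sqrt{2e\delta}\le5\sqrt\delta$. Replacing the $2^r$ independent factors one at a time proves (b). ∎

## IV. Main Results

### A. Small Input Bias – A Gap of $\sqrt2$

We start from an insecure kernel $B$, add an independent kernel with exponentially distributed values, and sort the values of the sum. Sorting preserves the enumerator, and we show that it removes the insecurity. The first task is to see that the sorted function is again a kernel.

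The *cell averages* of $\varphi:(0,1]\to\mathbb R$ are its means over the cells $(i2^{-r},(i+1)2^{-r}]$, viewed as a function of $i\in\mathbb F_2^r$.

**Lemma 2.** *If $\eta:(0,1]\to[0,\frac14]$ is nonincreasing, then the cell averages of $\varphi(s)=-\ln s+\eta(s)$ form a kernel.*

*Proof.* Write $s=\sum_is_i2^{-i}$ and $\chi_v(s)=\prod_{i\in v}(-1)^{s_i}$ for $v\subseteq[r]$. The Fourier coefficients in question are $\int_0^1\varphi\chi_v$. The one for $v=\emptyset$ is positive.

Otherwise let $j=\max v$. The digits of a uniform $s$ are independent, and $-\ln s=\int_0^\infty(e^{-ts}-e^{-t})\,dt/t$. Therefore
$$\int_0^1(-\ln s)\chi_v(s)\,ds=\int_0^\infty\frac{1-e^{-t}}{t^2}\prod_{i\in v}\tanh(t2^{-i-1})\,dt\ge\tfrac13\,2^{-j}.$$
For the inequality, keep only $t\ge2^{j+1}$ and use $(1-e^{-4})\prod_{l\ge0}\tanh(2^l)>\frac23$.

On each dyadic interval of length $2^{1-j}$, the function $\chi_v$ takes opposite constant values on the two halves. Monotonicity of $\eta$ thus gives $|\int\eta\chi_v|\le\frac14 2^{-j}$. ∎

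**Lemma 3 (Rearrangement).** *For each $\sigma_1\in(0,2)$ there is $\Lambda>0$ with the following property. Let $B$ be a kernel on $\mathbb F_2^b$ such that $\omega=e^B$ is integer-valued with mean at most $e^{1/4}$. Then, for all large $r$, there are rational-valued kernels $R_1,R_2$ on $\mathbb F_2^r$ with the same multiset of values such that*
$$R_1(0)\ge r\ln2,\qquad D(\sigma_1R_1)<\Lambda,\qquad D(\sigma R_2)\ge D(\sigma B)\ \text{ for all }\sigma>0.$$

*Proof.* **Step 1: sorting.** Give $\mathbb F_2^b\times(0,1]$ the uniform probability measure, and let $\Phi(u,t)=B(u)-\ln t$. The variable $e^{-\Phi}=t/\omega(u)$ has distribution function
$$\Gamma(\tau)=\mathbf E_u\min(1,\omega(u)\tau).$$
The mean of $\omega$ is below 2, so $\omega$ takes the value 1. Hence $\Gamma$ is an increasing bijection of $[0,1]$.

The decreasing function $\varphi(s)=-\ln\Gamma^{-1}(s)$ has the same law as $\Phi$. At $s=\Gamma(\tau)$,
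$$\varphi(s)+\ln s=\ln\mathbf E_u\min(1/\tau,\omega(u)),$$
which is nonincreasing and lies in $[0,\frac14]$. By Lemma 2, the cell averages $A$ of $\varphi$ form a kernel on $\mathbb F_2^r$.

Put $m=r-b$. Averaging $\Phi$ over the cells $\{u\}\times(j2^{-m},(j+1)2^{-m}]$ gives a function $T(u,j)=B(u)+\psi(j)$ on $\mathbb F_2^r$. Here $\psi$ is a kernel, by Lemma 2 with $\eta=0$.

**Step 2: matching the values exactly.** For $0\le a<2^m$, consider the bands
$$\Omega_a=\{a2^{-m}<e^{-\Phi}\le(a+1)2^{-m}\},\qquad J_a=\big(\Gamma(a2^{-m}),\Gamma((a+1)2^{-m})\big].$$
Because $\omega$ is integer-valued, both are unions of whole cells. They have the same number of cells, which is at most $\sum_u\omega(u)\le\nu:=2^{b+1}$.

The restriction $\varphi|_{J_a}$ is the decreasing rearrangement of $\Phi|_{\Omega_a}$. So any $l$ values of $T$ on $\Omega_a$ sum to at most the $l$ largest values of $A$ on $J_a$, and the totals agree. A vector majorized by another is a convex combination of its permutations [16]. There is therefore a random bijection $\pi$ from the cells of $\Omega_a$ to those of $J_a$ with
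$$\mathbf E\,A(\pi(s))=T(s)\quad\text{for every cell }s\text{ of }\Omega_a.$$
Choose these bijections independently for $a\ge1$. For $a=0$, take any fixed bijection with $\pi(0)=0$.

Let $\zeta=A\circ\pi-T$. On a band with $a\ge1$, all values lie in an interval of length $\ln(1+1/a)$, so $|\zeta|\le1/a$. On band 0 they lie between $m\ln2$ and $A(0)\le r\ln2+\frac54$, so $|\zeta|\le b+2$.

For fixed $v$, the bands $a\ge1$ contribute to $\sum_s\zeta(s)\chi_v(s)$ independent centred terms bounded by $\nu/a$. By Hoeffding's inequality, their sum is below $-2\nu\sqrt r$ with probability at most $e^{-r}<2^{-r}$. Hence some $\pi$ satisfies
$$\sum_s\zeta(s)\chi_v(s)\ge-(K-1)\quad\text{for all }v,\qquad K:=\lceil\nu(b+2+2\sqrt r)\rceil+1.$$

Choose a rational-valued $A'$ with $0\le A'-A\le2^{-r}$, and set
$$R_1=A'+K\mathbf 1_{\{0\}},\qquad R_2=R_1\circ\pi=A'\circ\pi+K\mathbf 1_{\{0\}}.$$
The term $K\mathbf 1_{\{0\}}$ adds $K$ to every character sum, and the rounding changes each by at most 1. Thus $R_1-A$ and $R_2-T$ are kernels. So are $R_1$, $R_2$ and $R_2-B$, and (K1) gives the claim about $R_2$. Also $R_1(0)\ge A(0)\ge r\ln2$.

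**Step 3: the sorted kernel has bounded divergence.** For $2^{r-j-1}\le i<2^{r-j}$ with $0\le j<r$, we have $R_1(i)\le2+j\ln2$. Also $R_1(0)\le2+r\ln2+K$. Hence
$$R_1(i)\le R^*(i):=\sum_{j=0}^ra_j\mathbf 1[i<2^{r-j}],$$
where $a_0=2$, $a_1=\dots=a_{r-1}=\ln2$ and $a_r=\ln2+K$.

By (K2) and (K3), $F_{\sigma_1R^*}$ has the law of $F_0$ in the recursion
$$F_r=L_r,\qquad F_j=L_j\,(F_{j+1}+F'_{j+1})/2.$$
Here $F'_{j+1}$ is an independent copy of $F_{j+1}$, and $L_j$ is an independent mean-one lognormal variable whose logarithm has variance $\sigma_1a_j$.

Fix $\alpha\in(0,1)$ with $\mu:=(1+\alpha)\sigma_1/2<1$. Then $\mathbf EL_j^{1+\alpha}=e^{\alpha\mu a_j}$. By (K4) and repeated use of (3),
$$\mathbf EF_{\sigma_1R_1}^{1+\alpha}\le\sum_{j=0}^r2^{-\alpha j}e^{\alpha\mu(a_0+\dots+a_j)}\le e^2\Big(\sum_{j\ge0}2^{-\alpha(1-\mu)j}+e^K2^{-\alpha(1-\mu)r}\Big).$$
For fixed $B$ we have $K=O(\sqrt r)$, so the last term is at most 1 when $r$ is large. The resulting bound on $D(\sigma_1R_1)$ depends only on $\sigma_1$. ∎

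Since $\Lambda$ does not depend on $B$, we can now choose $B$ to exceed it.

**Lemma 4.** *For all $\sigma>1$ and $\Lambda>0$, some kernel $B$ meets the hypotheses of Lemma 3 and has $D(\sigma B)>\Lambda$.*

*Proof.* Take an integer $\omega_0\ge2$, and let $B_0=(\ln\omega_0)\mathbf 1_{\{0\}}$ on a binary space with $q$ elements. Let $B$ be the direct sum of $M_0=\lfloor q/(4\omega_0)\rfloor$ copies of $B_0$. Then $e^B$ is integer-valued with mean $(1+(\omega_0-1)/q)^{M_0}\le e^{1/4}$.

By (K3), $F=F_{\sigma B_0}$ is an average of $q$ i.i.d. variables of variance $\omega_0^\sigma-1$. As $q\to\infty$, the nonnegative variable $q(F\ln F-F+1)$ converges in law to $\frac12(\omega_0^\sigma-1)g^2$, with $g$ standard Gaussian. Fatou's lemma and (K2) give
$$\liminf_{q\to\infty}D(\sigma B)\ge\frac{\omega_0^\sigma-1}{8\omega_0}.$$
This exceeds $\Lambda$ for large $\omega_0$. ∎

It remains to turn the difference in divergence into a difference in total variation.

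**Theorem 5.** *For each $\kappa\in[1,\sqrt2)$ there is $c>0$ such that, for all sufficiently small $\delta$, there are twins $G_1,G_2$ with*
$$\Delta_{G_1}(\kappa\delta)\le\delta^c,\qquad\Delta_{G_2}(\delta)\ge1-\delta^c.$$
*They have length $n=O_\kappa(\delta^{-2}\ln(1/\delta))$ and satisfy $n-k\le n\delta^2/\ln2$.*

*Proof.* Choose $\sigma_2>1$ and $\sigma_1$ with $\kappa^2\sigma_2<\sigma_1<2$. Lemmas 3 and 4 give rational kernels on $\mathbb F_2^r$ with the same multiset of values and
$$D(\sigma_1R_1)<\Lambda<D(\sigma_2R_2).$$
We take $r$ so large that $r+\Lambda/\ln2+1\le\sigma_2r$. These objects depend only on $\kappa$.

The derivative of $\alpha\mapsto\ln\mathbf EF_R^{1+\alpha}$ at zero is $D(R)$. So for some small $\alpha>0$,
$$\mathbf EF_{\sigma_1R_1}^{1+\alpha}<e^{\alpha\Lambda},\qquad\mathbf EF_{\sigma_2R_2}^{1-\alpha}<e^{-\alpha\Lambda}.\tag{5}$$

For an integer $M$, put $m=\lceil M\Lambda/\ln2\rceil$ and $q=2^m$. Define kernels on $\mathbb F_2^{rM+m}$ by
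$$\widetilde R_i(s_1,\dots,s_M,s')=\mathbf 1[s'=0]\sum_{l=1}^MR_i(s_l),\qquad i=1,2.$$
They again have the same multiset of values. By (K2), (K3) and (3),
$$D(\sigma_1\widetilde R_1)\le\alpha^{-1}q^{-\alpha}\big(\mathbf EF_{\sigma_1R_1}^{1+\alpha}\big)^M,$$
$$1-\Delta(\sigma_2\widetilde R_2)=\mathbf E\min\big(1,F_{\sigma_2\widetilde R_2}\big)\le q^\alpha\big(\mathbf EF_{\sigma_2R_2}^{1-\alpha}\big)^M.$$
Both right-hand sides are $e^{-\Omega(M)}$ by (5). Pinsker's inequality then gives $\Delta(\sigma_1\widetilde R_1)\le e^{-\Omega(M)}$.

Take $M=\lfloor c_0\ln(1/\delta)\rfloor$, with $c_0>0$ so small that $2^{rM+m}\le\delta^{-1/4}$ for small $\delta$. Let $Q$ be a common denominator of the Fourier coefficients of $R_1$ and $R_2$. The coefficients of $\widetilde R_i$ are multiples of $1/(Qq)$ and have size $O(M/q)=o(1)$.

Let $N$ be the least multiple of $Qq$ with $N\delta^2\ge\sigma_2$. Then $N\delta^2\to\sigma_2$, so $N(\kappa\delta)^2\le\sigma_1$ for small $\delta$. Proposition 1 turns $\widetilde R_1,\widetilde R_2$ into twins. With (K1), it gives
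$$\Delta_{G_1}(\kappa\delta)\le e^{-\Omega(M)}+O(\delta^{1/4}),\qquad1-\Delta_{G_2}(\delta)\le e^{-\Omega(M)}+O(\delta^{1/4}).$$

Finally, $n=NMR_1(0)$ has the stated order, and
$$n-k\le rM+m\le\sigma_2rM\le n\delta^2/\ln2.\qquad∎$$

Repeating columns transfers the separation to any bias, including the value $\delta=0.1$ used in [1].

**Corollary 6.** *There is an absolute constant $c>0$ such that, for every fixed $\delta\in(0,1)$, there are twins of arbitrarily large length $n$ with $\Delta_{G_1}(\delta)\le n^{-c}$ and $\Delta_{G_2}(\delta)\ge1-n^{-c}$.*

*Proof.* Apply Theorem 5 with $\kappa=1$ at bias $\delta^t$, and repeat every column of both generator matrices $t$ times. This replaces $W(x)$ by $W(x^t)$. By (2), the new output at bias $\delta$ has the law of the old output at bias $\delta^t$. The new length is at most $\delta^{-3t}$ for large $t$. ∎

### B. Large Input Bias – An Unbounded Gap

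For bias near 1 we prescribe the codeword weights directly, using the standard correspondence between weights and column multiplicities. Call $w:\mathbb F_2^k\to\mathbb Z$ *admissible* if $w(0)=0$ and
$$n_v:=-\sum_aw(a)\chi_v(a)\ge0\quad\text{for all }v\ne0.$$
Let $G$ have $Nn_v$ copies of each column $v\ne0$. Fourier inversion gives
$$|aG|=N2^{k-1}w(a),\qquad n=N\sum_aw(a).\tag{6}$$
Sums of admissible functions are admissible. So is the indicator of the complement of a subspace, and in particular any linear form read as a $0/1$ value.

**Theorem 7.** *There is an absolute constant $c>0$ such that, for all sufficiently small $p$, there are twins with $k=\Theta(\ln(1/p))$ and $n=O(k/p)$ for which*
$$\Delta_{G_1}(1-2\theta p)\le p^{c\theta}\ \text{ for all }\theta\in(0,1],\qquad\Delta_{G_2}(1-2p)\ge1-p^c.$$

*Proof.* Put $b=\lfloor\frac18\log_2(1/p)\rfloor$, $L=4^b$ and $Q=b2^b$. By the Gilbert–Varshamov bound, some $b\times8b$ matrix $G_0$ has $|uG_0|\ge b$ for all $u\ne0$.

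Write messages as $a=(u,u',i,j)$, where
$$u,u'\in\mathbb F_2^b,\qquad0\le i<2^{\lceil\log_28b\rceil},\qquad0\le j<L.$$
Thus $4b\le k\le5b$ for small $p$. For $y\in\mathbb F_2^b\setminus\{0\}$, let
$$S_y=\{(0,y,i,j):\ |yG_0|-b\le i<|yG_0|,\ 0\le j<L\},$$
and let $S$ be the disjoint union of these sets. Define
$$\begin{aligned}w_0&=L(|uG_0|+i)+j+Q\,\mathbf 1[(u,u',i)\ne0],\\ w_1&=w_0+Lb\,\mathbf 1[(u,u',i,j)\ne0],\\ w_2&=w_0+Lb\,\mathbf 1[(u',i,j)\ne0]+\mathbf 1_S.\end{aligned}$$

**Admissibility.** The integers $|uG_0|$, $i$ and $j$ are nonnegative integer combinations of linear forms, so $w_0$ and $w_1$ are admissible. Membership in $S$ depends only on $(u,u',i)$ and holds for at most $Q$ such triples. Hence $Q\,\mathbf 1[(u,u',i)\ne0]+\mathbf 1_S$ is admissible, and so is $w_2$. Both $w_1$ and $w_2$ are positive away from zero, so their matrices have full rank.

**Equal enumerators.** Put $w_*=w_2-\mathbf 1_S$ and $z_y=L|yG_0|+Q$. Passing from $w_*$ to $w_1$ affects only the messages $(y,0,0,0)$ with $y\ne0$. At each, it replaces the value $z_y$ by $z_y+Lb$.

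On $S_y$, the function $w_*=L(i+b)+j+Q$ takes each of the values $z_y,z_y+1,\dots,z_y+Lb-1$ exactly once. Adding 1 to all of them also replaces one copy of $z_y$ by $z_y+Lb$. Thus $w_1$ and $w_2$ have the same multiset of values. By (6) they define twins $G_1,G_2$ for every $N$.

At bias $1-2p$, the output Fourier coefficients are $e^{-tw_1(a)}$ and $e^{-tw_2(a)}$, where $t=N2^{k-1}\ln\frac1{1-2p}$. Since $2^{k-1}L\ln\frac1{1-2p}\le2p^{1/8}$, we can choose $N$ with
$$\tfrac1{200}\le tL\le\tfrac1{100}.$$
As $\max w_1=O(Lb)$, formula (6) gives $n=O(b/p)$.

**The first twin is secure.** At bias $1-2\theta p$, the parameter $t$ becomes some $t'\ge\theta t/2$. The factor $e^{-t'Lb\,\mathbf 1[a\ne0]}$ is the Fourier transform of a vector that is zero with probability $e^{-t'Lb}$ and uniform otherwise. The output has the law of this vector plus an independent one coming from $w_0$. Therefore
$$\Delta_{G_1}(1-2\theta p)\le e^{-t'Lb}\le e^{-\theta b/400}.$$

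**The second twin is broken.** For $u\ne0$ we have $w_2(u,0,0,0)=L|uG_0|+Q$. So the first $b$ output bits follow a mixture: with probability $e^{-tQ}\ge1-b2^{-b}$ they equal $G_0X'$, and otherwise they are uniform. Here $X'$ has $8b$ independent bits of bias $e^{-tL}$, each equal to 1 with probability at most $1/200$.

By Hoeffding's inequality, $|X'|\le b/8$ with probability $1-e^{-\Omega(b)}$. There are at most $2^{8b\,h(1/64)}\le2^{0.93b}$ such vectors. Their images form a set of uniform measure at most $2^{-0.07b}$. Hence $\Delta_{G_2}(1-2p)\ge1-e^{-\Omega(b)}$. ∎

### C. Converse – The $\ell_2$ Bound Loses No More

We now bound the enumerator of a secure corrector. The first step only combines known inequalities.

**Lemma 8.** *For $0<z<1$, put $x(z)=2^{1-h((1-z)/2)}-1$. Every full-rank $G$ satisfies $\ln W_G(x(z))\le D_G(z)$.*

*Proof.* Put $p=(1-z)/2$ and $t=1-h(p)$. Let $T\subseteq[n]$ contain each coordinate independently with probability $t$, and let $C_T$ be the subcode supported in $T$. Samorodnitsky's inequality [12, Prop. 1.3], applied to a parity-check matrix of $C$, states that
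$$\log_2W_G(2^t-1)\le\mathbf E\dim C_T.$$

Send a uniform word of $C^\perp$ through a memoryless channel. For the binary symmetric channel with crossover probability $p$, the mutual information is $nt-D_G(z)/\ln2$ bits. For the erasure channel that reveals $T$, it is $nt-\mathbf E\dim C_T$.

The first quantity is at most the second. For one input bit of any law, this follows from the convexity of $y\mapsto h(p*h^{-1}(y))$, where $*$ is binary convolution [17]. For $n$ bits, exchange the channels one coordinate at a time, conditioning on the other outputs. Hence $\mathbf E\dim C_T\le D_G(z)/\ln2$. ∎

To pass from total variation to divergence without a factor depending on the length, we adapt the differential inequality of [13].

**Theorem 9.** *Let $G$ have full rank, and suppose $\Delta_G(\delta)\le\varepsilon\le\frac14$. For $0<\rho<1$ and $z=\tanh(\rho\operatorname{artanh}\delta)$,*
$$\ln W_G(x(z))\le\frac{14\,\varepsilon}{1-\rho}.$$

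*Proof.* Consider inputs $X$ of bias $y=\tanh\beta\le\delta$. Write $f=f_y$ and $D=D_G(y)=\mathbf E\ln f(X)$, and put
$$u_i(\xi)=\tfrac12\ln\big(f(\xi)/f(\xi\oplus e_i)\big).$$
Since $f$ is an average of translates of $\prod_i(1+y(-1)^{\xi_i})$, we have $|u_i|\le\beta$.

By (2), $y\,\partial_yf(\xi)=\frac12\sum_i(f(\xi)-f(\xi\oplus e_i))$. Symmetrizing over each edge of the cube, and using concavity of $\tanh$ on $[0,\beta]$, gives
$$y\,\frac{dD}{dy}=\sum_i\mathbf E\,u_i(X)\tanh u_i(X)\ge\frac y\beta\sum_i\mathbf E\,u_i(X)^2.$$
The Efron–Stein inequality therefore yields
$$\operatorname{Var}\ln f(X)\le(1-y^2)\sum_i\mathbf E\,u_i(X)^2\le\beta\,\frac{dD}{d\beta}.$$

Next, $\frac14\ge\Delta_G(y)=\mathbf E(1-1/f(X))_+$ implies $\mathbf P\{f(X)\ge2\}\le\frac12$. A mean exceeds a median by at most one standard deviation, so
$$(D-\ln2)_+^2\le\beta\,\frac{dD}{d\beta}.$$
If $D_G(z)>\ln2$, integrating from $\rho\operatorname{artanh}\delta$ to $\operatorname{artanh}\delta$ gives $1/(D_G(z)-\ln2)\ge\ln(1/\rho)$. In either case,
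$$D_G(z)\le\frac{1+\ln2}{1-\rho}.\tag{7}$$

Apply (7) to the direct sum of $M=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$ copies of $G$. Its total variation at bias $\delta$ is at most $\frac14$, and its divergence at bias $z$ is $MD_G(z)$. Thus $D_G(z)\le14\varepsilon/(1-\rho)$, and Lemma 8 finishes the proof. ∎

**Corollary 10.** *Let $G$ have full rank.*

*(a) If $\kappa>\sqrt2$, $\kappa\delta<1$ and $\Delta_G(\kappa\delta)\le\varepsilon\le\frac14$, then $W_G(\delta^2)-1=O_\kappa(\varepsilon)$.*

*(b) If $p$ is below an absolute constant and $\Delta_G(1-2p)\le\frac14$, then $W_G(\delta^2)-1\le p^2$ for $\delta=1-12p\ln(1/p)$.*

*In both cases, (1) turns this into a bound at bias $\delta$ for $G$ and all its twins.*

*Proof.* For (a), apply Theorem 9 at bias $\kappa\delta$ with $\rho=\sqrt2/\kappa$. Concavity of $\tanh$ gives $z\ge\sqrt2\,\delta$. Since $x(z)\ge z^2/2\ge\delta^2$, we get $\ln W_G(\delta^2)\le14\varepsilon/(1-\rho)$.

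For (b), put $\ell=\ln(1/p)$ and $\rho=1-1/\ell$. The number $p'=(1-z)/2$ satisfies $p'/(1-p')=(p/(1-p))^\rho$, so $p'\le3p$ for small $p$. Consequently
$$x(z)\ge1-2h(3p)\ln2\ge1-6p\ell\ge e^{-7p\ell},\qquad W_G(x(z))\le e^{7\ell/2}.$$
Also $(1-2p)^d\le\frac12$ gives $d\ge1/(3p)$ for small $p$. As $\delta^2\le e^{-24p\ell}$,
$$W_G(\delta^2)-1\le\big(\delta^2/x(z)\big)^dW_G(x(z))\le e^{-17\ell/3+7\ell/2}\le p^2.\qquad∎$$

### D. Optimality Discussion

Consider any upper bound on $\Delta_G(\delta)$ that is valid for all codes and depends only on $n$, $W_G$ and $\delta$. On the corrector $G_1$ of Theorem 5 it is at least $1-\delta^c$, although $G_1$ is secure up to bias $\kappa\delta$. Its worst-case loss in the bias is thus at least $\sqrt2$. By Corollary 10(a), the upper bound in (1) attains this value. Likewise, any lower bound of this kind is at most $\delta^c$ on the broken twin.

The loss affects correctors of nearly optimal rate. At bias $\kappa\delta$, the input has entropy deficit $n-H(X)\ge n\kappa^2\delta^2/(2\ln2)$ bits. So $G_1$ discards at most $2/\kappa^2$ times that deficit, a ratio that tends to 1 as $\kappa\to\sqrt2$.

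At large bias, fix $\varepsilon\le\frac14$ and take $\theta=\ln(1/\varepsilon)/(c\ln(1/p))$ in Theorem 7. Then $G_1$ has error at most $\varepsilon$ at $p_1=\theta p$, while its twin is still broken at $p=\Omega_\varepsilon(p_1\ln(1/p_1))$. By Corollary 10(b), every twin is secure at $6p_1\ln(1/p_1)$.

Theorem 7 also has a random-walk reading. The columns of $G_1$ and $G_2$ generate cospectral Cayley multigraphs on $\mathbb F_2^k$, and the output at bias $e^{-t}$ is the continuous-time walk at time $t$. Their total variation mixing times differ by a factor $\Omega(k)$. No larger order is possible, because $\delta^d\le2\Delta_G(\delta)\le2^{k/2}\delta^d$.

## V. Conclusion

A secure and a broken linear corrector can share a weight enumerator. The resulting worst-case uncertainty is exactly a factor $\sqrt2$ in the bias as $\delta\to0$. At fixed accuracy, it is a factor of order $\log(1/p)$ in $p$ as $p\to0$. The upper bound of [1] already meets both limits, though it can be improved for particular enumerators.

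Our examples have length exponential in the security level, so they do not affect the numerical evaluation of short codes in [1]. We have not determined the largest gap at a fixed intermediate bias or the constant in front of $\log(1/p)$. It also remains open whether such twins can have length polynomial in the security level.
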